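# Hedge with Optimistic Multilevel Evaluation: Tight Dependence on Accuracy and Number of Players for Policy-Class Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes $m$ players need to learn an $\epsilon$-approximate coarse correlated equilibrium of a Markov game relative to given policy classes. Each player has a general function class that models only its own marginal action values. The best previous bound, due to Wang et al. (2023), scales as $m/\epsilon^4$, whereas tabular games admit the rate $\mathrm{polylog}(m)/\epsilon^2$. We show that the correct order is $m/\epsilon^2$, up to logarithms. The upper bound is attained by a decentralized algorithm, Hedge with Optimistic Multilevel Evaluation (HOME). It holds under the assumptions of Wang et al., and also without Bellman completeness when the Bellman eluder dimension is measured on roll-in distributions. The lower bound shows that a cost linear in $m$ is unavoidable, even for centralized algorithms and horizon one. As an application, we learn a max-min policy for $M$ different environments at a cost that is additive in $M$.

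## 1 Introduction

The joint action space of a Markov game grows exponentially with the number of players. In tabular games, V-learning avoids this *curse of multiagency*. It finds an $\epsilon$-approximate coarse correlated equilibrium (CCE) at rate $\epsilon^{-2}$, and the number of players $m$ enters only through a logarithm (Jin et al., 2021b; Song et al., 2021).

Large state spaces call for function approximation. A critic that takes the joint action as input brings the exponential cost back, so each player should model only its *marginal* action values. For general function classes, Wang et al. (2023) showed that marginal critics suffice to learn a CCE relative to given policy classes. Their algorithm, DOPMD, runs about $\epsilon^{-2}$ rounds of Hedge. In every round, each player in turn spends about $\epsilon^{-2}$ episodes evaluating its policies while the others keep theirs fixed. The total scales as $m/\epsilon^4$, and to our knowledge it has not been improved.

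Both losses relative to the tabular rate come from holding the opponents fixed. One cannot simply let all players move in every episode, because regret against an arbitrary hidden opponent can be exponential in the horizon (Tian et al., 2021; Liu et al., 2022). This leads to the following question:

> ***With general marginal critics, what is the optimal dependence of equilibrium learning on the accuracy and on the number of players?***

We show that the extra factor $\epsilon^{-2}$ can be removed and that the factor $m$ cannot.

**Our contributions.**

1. We reduce equilibrium learning to optimistic policy evaluation in a fixed environment. If player $i$ attains mean squared overestimate $v_i/n$ from $n$ episodes, then $\widetilde O(\sum_i v_i\log|\Pi_i|/\epsilon^2)$ episodes suffice (Theorem 1). The reduction covers any finite class of deviations.
2. Under the assumptions of Wang et al., this improves $\epsilon^{-4}$ to $\epsilon^{-2}$ (Theorem 2). We also obtain the rate $\epsilon^{-2}$ with realizability in place of completeness (Theorem 3).
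3. We prove a lower bound that matches Theorem 1 in $m$, $v_i$, $\log|\Pi_i|$ and $\epsilon$ simultaneously, up to logarithms (Theorem 4). In particular, general function approximation does not admit the logarithmic dependence on $m$ of the tabular case.
4. We obtain an additive sample bound for max-min reinforcement learning over many environments (Theorem 5).

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The distributions on a set $X$ form $\Delta(X)$, and $\langle p,g\rangle=\sum_x p(x)g(x)$. The notation $\widetilde O$ hides polylogarithmic factors in $m,H,1/\epsilon,1/\delta$ and in the displayed bound itself.

### 1.2 Related works

**Function approximation in Markov games.** With *linear* marginal critics, Cui et al. (2023), Wang et al. (2023) and Dai et al. (2024) learn Markov CCEs, the last two at rate $\epsilon^{-2}$. These methods run no-regret learning state by state, so they do not keep the players inside prescribed policy classes. With general function classes, Zhan et al. (2022) and Xiong et al. (2023) attain $\epsilon^{-2}$ using joint-action critics. The former require revealed policies, and the latter are centralized. Foster et al. (2023) give bounds polynomial in $m$ in terms of the convex hull of the model class, which can be much more complex than the class itself.

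**Hedge over policies.** Running Hedge over a policy class on optimistic values is due to Liu et al. (2022) and Zhan et al. (2022). In this scheme the comparator needs only optimism, and accuracy is needed only for sampled policies. Our proofs use this asymmetry. Our least-squares confidence set and complexity measure are the marginal versions, as in Wang et al. (2023), of those of Zhan et al. (2022), which build on Jin et al. (2021a). Our second evaluator tests average Bellman errors, as in Jiang et al. (2017).

**Multilevel estimation.** Randomized telescoping of increasingly accurate estimates is a standard tool in simulation (Giles, 2008; Rhee and Glynn, 2015) and stochastic optimization (Asi et al., 2021). It normally requires small variance for every quantity being estimated. We apply it to a decreasing sequence of upper confidence bounds, and need no variance bound for the comparator.

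## 2 Preliminaries

### 2.1 General-Sum Markov Games

There are $m$ players, a state space $\mathcal S$, action spaces $\mathcal A_i$, a horizon $H$ and a fixed initial state $s_1$. At step $h$, the state and the joint action determine the unknown law of the rewards $r_{i,h}\in[0,1/H]$ and of the next state. Player $i$ observes the states, its own actions and its own rewards. The players share a public random seed and exchange no messages.

Player $i$ has a finite class $\Pi_i$ of at least two Markov policies. Let $\Pi=\prod_i\Pi_i$ and $\Pi_{-i}=\prod_{k\ne i}\Pi_k$. For $\mu\in\Pi_i$ and $\nu\in\Pi_{-i}$, the expected total reward of player $i$ is $V_i(\mu,\nu)\in[0,1]$. We extend $V_i$ linearly to distributions over policies.

### 2.2 Policy-Class Equilibria

Let $\Phi_i$ be a nonempty set of maps $\Pi_i\to\Pi_i$, called deviations.

**Definition 1.** A distribution $\bar\pi\in\Delta(\Pi)$ is an *$\epsilon$-approximate $\Phi$-equilibrium* if, for all $i$ and $\phi\in\Phi_i$,
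$$\mathbb E_{\pi\sim\bar\pi}\big[V_i(\phi(\pi_i),\pi_{-i})-V_i(\pi)\big]\le\epsilon .$$

When each $\Phi_i$ consists of the constant maps, we have $|\Phi_i|=|\Pi_i|$ and recover the $\Pi$-CCE of Wang et al. (2023).

### 2.3 Function Approximation

Player $i$ has a class $\mathcal F_i=\mathcal F_{i,1}\times\dots\times\mathcal F_{i,H}$, where each $\mathcal F_{i,h}$ consists of functions $\mathcal S\times\mathcal A_i\to[0,1]$. Set $\mathcal F_{i,H+1}=\{0\}$. Let $\mathcal N_i(\omega)$ be the largest, over $h$, of the sup-norm $\omega$-covering numbers of $\mathcal F_{i,h}$, with centers in the class. We assume that the maxima below are attained measurably, which is automatic for finite classes.

Write $g(s,\mu)$ for the average of $g(s,\cdot)$ under $\mu$ at the relevant step. A fixed $\nu\in\Pi_{-i}$ induces an MDP for player $i$, with Bellman operators
$$(\mathcal T_h^{\mu,\nu}g)(s,a)=\mathbb E_\nu\big[r_{i,h}+g(s_{h+1},\mu)\mid s_h=s,\ a_{i,h}=a\big].$$
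The marginal action values are given by $Q^{\mu,\nu}_{H+1}=0$ and $Q_h^{\mu,\nu}=\mathcal T_h^{\mu,\nu}Q_{h+1}^{\mu,\nu}$.

**Assumption 1 (Realizability).** $Q^{\mu,\nu}\in\mathcal F_i$ for all $i,\mu,\nu$.

**Assumption 2 (Completeness).** $\mathcal T_h^{\mu,\nu}\mathcal F_{i,h+1}\subseteq\mathcal F_{i,h}$ for all $i,h,\mu,\nu$.

Assumption 2 implies Assumption 1 by backward induction.

**Definition 2 (Distributional eluder dimension; Jin et al., 2021a).** Let $\mathcal R$ be a function class. A sequence of distributions $\rho_1,\dots,\rho_n$ is *$u$-independent* if for every $k$ some $\xi\in\mathcal R$ satisfies $\sum_{l<k}(\mathbb E_{\rho_l}\xi)^2\le u^2$ and $|\mathbb E_{\rho_k}\xi|>u$. For a family $\mathcal D$ of distributions, $\dim(\mathcal R,\mathcal D,\omega)$ is the greatest length of a sequence in $\mathcal D$ that is $u$-independent for some $u\ge\omega$.

Let $\mathcal R_h^\nu=\{f_h-\mathcal T_h^{\mu,\nu}f_{h+1}:f\in\mathcal F_i,\ \mu\in\Pi_i\}$. Let $\mathcal D_h^{1,\nu}$ contain the roll-in distributions, that is, the laws of $(s_h,a_{i,h})$ under $(\mu,\nu)$ for $\mu\in\Pi_i$. Let $\mathcal D_h^{2,\nu}$ contain the point masses. Define
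$$d_i(\omega)=\max_\nu\min_{k\in\{1,2\}}\max_h\dim(\mathcal R_h^\nu,\mathcal D_h^{k,\nu},\omega),\qquad 
\bar d_i(\omega)=\max_{\nu,h}\dim(\mathcal R_h^\nu,\mathcal D_h^{1,\nu},\omega),$$
replacing either by $1$ if it is zero. These are Bellman eluder dimensions of single-agent problems, because $\nu$ is fixed inside each dimension.

## 3 Algorithm: HOME

The algorithm interacts with the game only through the following subroutine.

**Definition 3 (Optimistic evaluator).** Let $v\ge1$ and let $N\ge2$ be a power of two. A *$(v,N)$-evaluator* for player $i$ receives $p\in\Delta(\Pi_i)$ and $n\in[N]$. It plays at most $n$ episodes against a fixed, unknown $\nu\in\Pi_{-i}$ and returns $U:\Pi_i\to[0,1]$. For all $p,n,\nu$ it must satisfy
$$\Pr\big(U(\mu)<V_i(\mu,\nu)\big)\le 1/N\quad\text{for each }\mu\in\Pi_i,\tag{E1}$$
$$\mathbb E\big\langle p,\ (U-V_i(\cdot,\nu))_+^2\big\rangle\le v/n.\tag{E2}$$

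HOME has three components.

- **Multilevel evaluation.** A round evaluates with budget about $2^j$, where $j$ is drawn with probability proportional to $2^{-j}$. The expected cost of a round is logarithmic, while the bias is that of the largest budget.
- **Monotone optimism.** The player takes running minima of its upper bounds and records the last decrease. This loss is nonnegative, and its second moment is small under the player's current distribution.
- **Reciprocal weights.** Weights are divided by one plus the scaled loss. This gives high-probability bounds for heavy-tailed nonnegative losses, by a moment argument related to that of Neu (2015).

General deviations are handled by the fixed-point method of Stoltz and Lugosi (2007) and Gordon et al. (2008).

Suppose player $i$ has a $(v_i,N_i)$-evaluator. Set
$$L_i=1+\log_2N_i,\qquad \iota_i=\Big\lceil\ln\frac{3m|\Phi_i|}{\delta}\Big\rceil,\qquad T=\sum_iL_i\iota_i(2N_i-1),$$
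$$\eta_i=\frac{8\iota_i}{\epsilon T},\qquad q_{i,j}=\frac{L_i\iota_iN_i}{2^jT}\quad(0\le j<L_i).$$
The numbers $q_{i,j}$ sum to one.

**Algorithm 1 (HOME).** Let $w_i^1$ be uniform on $\Phi_i$. For $t=1,\dots,T$:

1. Each player $i$ computes a stationary distribution $p_i^t$ of the chain on $\Pi_i$ that moves $\mu$ to $\phi(\mu)$ with $\phi\sim w_i^t$. For CCE, this is simply $p_i^t=w_i^t$.
2. A pair $(i,j)\sim q$ is drawn from the public seed. Each player $k\ne i$ privately draws $\nu_k\sim p_k^t$ and follows it throughout the round.
3. For $l=0,\dots,j$, player $i$ calls its evaluator on $(p_i^t,2^l)$ and obtains $U_l$. Let $\bar U_{-1}=1$ and $\bar U_l=\min\{U_0,\dots,U_l\}$ pointwise.
4. Player $i$ sets
$$x_t=\frac{\bar U_{j-1}-\bar U_j}{q_{i,j}},\qquad y_t(\phi)=\sum_\mu p_i^t(\mu)\,x_t(\phi(\mu)),\qquad w_i^{t+1}(\phi)\propto\frac{w_i^t(\phi)}{1+\eta_iy_t(\phi)}.$$
The other players keep their weights.

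Output $\bar\pi=\frac1T\sum_{t}p_1^t\otimes\dots\otimes p_m^t$.

**Decentralized execution.** No player sees another's actions, rewards or policies. The evaluators below use a predetermined number of episodes, so the public seed fixes the whole schedule.

### 3.1 Two Evaluators

Let $\Lambda=\ln(2HN\mathcal N_i(1/N))$, and let $c$ be a sufficiently large absolute constant. For a transition $(s,a,r,s')$ observed at step $h$, define the temporal difference
$$\mathrm{td}(g,g',\mu)=g(s,a)-r-g'(s',\mu).$$
Both evaluators build a set $\mathcal B(\mu)\subseteq\mathcal F_i$ for each $\mu$. They return $U(\mu)=\max_{f\in\mathcal B(\mu)}f_1(s_1,\mu)$, or $0$ if the set is empty.

**Least-squares evaluator.** Draw $n$ policies independently from $p$ and play each once. Keep $f$ in $\mathcal B(\mu)$ if, for all $h$ and all $k\le n$,
$$\sum_{\text{first }k\text{ episodes}}\mathrm{td}(f_h,f_{h+1},\mu)^2\le\inf_{g\in\mathcal F_{i,h}}\sum_{\text{first }k\text{ episodes}}\mathrm{td}(g,f_{h+1},\mu)^2+\beta,\qquad\beta=c\Lambda .$$

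**Averaging evaluator.** Let $L=1+\log_2N$. If $n<L$, return $U=1$. Otherwise let $n'$ be the largest power of two that is at most $n/L$. For each scale $k\in\{1,2,4,\dots,n'\}$, draw $k$ policies independently from $p$ and play each for a *batch* of $n'/k$ episodes. This uses at most $Ln'\le n$ episodes. Keep $f$ in $\mathcal B(\mu)$ if, for all $h$, all $k$ and every batch of scale $k$, the batch mean of $\mathrm{td}(f_h,f_{h+1},\mu)$ is at most $\tau_k=c\sqrt{\Lambda k/n'}$ in absolute value.

## 4 Theoretical Guarantees

### 4.1 From Evaluation to Equilibrium

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Suppose each player $i$ has a $(v_i,N_i)$-evaluator with $N_i\ge64v_i/\epsilon^2$. With probability at least $1-\delta$, HOME outputs an $\epsilon$-approximate $\Phi$-equilibrium and uses at most $6\sum_iN_iL_i^2\iota_i$ episodes.*

The proof is in Section 6. It uses only Definition 3 and the bound $V_i\in[0,1]$, so it applies to any game with finite strategy sets.

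### 4.2 Sample Complexity with Function Approximation

The next two propositions are proved in Appendices A and B.

**Proposition 1.** *Under Assumption 2, the least-squares evaluator is a $(v,N)$-evaluator with $v=O\big(H^2d_i(N^{-1/2})\Lambda\ln N\big)$.*

**Proposition 2.** *Under Assumption 1, the averaging evaluator is a $(v,N)$-evaluator with $v=O\big(H^3\bar d_i(N^{-1/2})^2\Lambda\ln^2N\big)$.*

Suppose that $\ln\mathcal N_i(\omega)\le\kappa_i\ln(e/\omega)$ for all $\omega\in(0,1]$, where $\kappa_i\ge1$. For a finite class one may take $\kappa_i=\max\{1,\ln|\mathcal F_i|\}$. Choosing each $N_i$ to be the smallest power of two that meets the condition of Theorem 1 gives the following bounds.

**Theorem 2 (Complete classes).** *Suppose Assumption 2 holds and $d_i(\omega)\le d_i\ln(e/\omega)$ for all $\omega\in(0,1]$. With probability at least $1-\delta$, HOME finds an $\epsilon$-approximate $\Phi$-equilibrium within*
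$$\widetilde O\Big(\frac{H^2}{\epsilon^2}\sum_{i=1}^m d_i\,\kappa_i\log(2|\Phi_i|)\Big)\ \text{episodes}.$$

**Theorem 3 (Realizable classes).** *Suppose Assumption 1 holds and $\bar d_i(\omega)\le\bar d_i\ln(e/\omega)$ for all $\omega\in(0,1]$. Then the same conclusion holds within*
$$\widetilde O\Big(\frac{H^3}{\epsilon^2}\sum_{i=1}^m\bar d_i^{\,2}\,\kappa_i\log(2|\Phi_i|)\Big)\ \text{episodes}.$$

**Comparison with existing works.** For constant deviations, Theorem 2 addresses the same problem as DOPMD and saves a factor $\epsilon^{-2}$. Theorem 3 does not need the completeness assumed by DOPMD. The $\epsilon^{-2}$ bounds of Zhan et al. (2022) and Xiong et al. (2023) involve the complexity of joint-action classes, which is exponential in $m$ already for tabular games. Here $d_i$ and $\kappa_i$ are $\widetilde O(|\mathcal S||\mathcal A_i|)$ in that case.

### 4.3 Lower Bound

We now show that the sum over players cannot be replaced by a maximum.

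Fix positive integers $B,D$ and an accuracy $\epsilon\le1/128$. Put $\gamma=64\epsilon$, $X=\mathbb F_2^D$ and $\chi_\theta(x)=(-1)^{\theta\cdot x}$. We define a family $\mathcal G(m,B,D,\epsilon)$ of games with $H=1$.

Each player's policies are its actions $(b,x)\in[B]\times X$. We call $b$ the *branch*. A *line* $\ell=(i,\nu,b)$ is the set of profiles in which the opponents of $i$ play $\nu$ and player $i$ plays in branch $b$. Each profile lies on $m$ lines, one per player. Two distinct profiles share at most one line.

A game in the family assigns a vector $\theta_\ell\in X$ to every line. When player $i$ plays $(b,x)$ on its line $\ell$, it receives $(1-Y_i)/2$. Here $Y_i\in\{-1,1\}$ is drawn independently with mean $\gamma\chi_{\theta_\ell}(x)$.

**Theorem 4.** *There are absolute constants $c_0,C>0$ with the following properties. Let $\lambda=\ln(mBD/\epsilon)$ and suppose $\min\{m,D\}\ge C\lambda$.*

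*(a) All games in $\mathcal G(m,B,D,\epsilon)$ satisfy Assumption 2 with one class of size $2^{BD}$ and dimensions $d_i(\omega),\bar d_i(\omega)\le BD$. For every $N$, they admit a $(v,N)$-evaluator with $v=9B(D+\ln N)$.*

*(b) Suppose an algorithm, possibly centralized, uses at most $K$ episodes and outputs an $\epsilon$-approximate $\Pi$-CCE with probability at least $1/2$ on every game in the family. Then*
$$K\ge c_0\,\frac{mBD^2}{\epsilon^2\lambda^2}.$$

The proof is in Appendix C. Since $\log|\Pi_i|=\Theta(D)$, Theorem 1 and part (a) give the upper bound $\widetilde O(mBD^2/\epsilon^2)$. The sample complexity of the family is therefore
$$\widetilde\Theta\big(m\,v\log|\Pi_i|/\epsilon^2\big).$$

Now take $B=1$ and $D=\Theta(\log(m/\epsilon))$. All the single-player parameters in Theorems 2 and 3 are then logarithmic, yet $\widetilde\Omega(m/\epsilon^2)$ episodes are necessary. Hence both theorems have optimal dependence on $m$ and $\epsilon$.

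**Intuition for the lower bound.** We plant a dominant action for each player. Any equilibrium that the algorithm can find must use many of these actions. To find its action, a player has to explore many lines at length, varying its own action while the others stay fixed. An entropy inequality shows that an average episode serves this purpose for at most $\ln K$ players.

## 5 Extension: Learning One Policy for Many Environments

Consider $M$ unknown MDPs with common state and action spaces and horizon. Their rewards and transitions may differ. In each episode the learner chooses which environment to run. Let $V^e(\mu)\in[0,1]$ be the value of $\mu\in\Pi_1$ in environment $e$.

**Learning objective.** We seek $\bar p\in\Delta(\Pi_1)$ with
$$\min_eV^e(\bar p)\ge\max_{p\in\Delta(\Pi_1)}\min_eV^e(p)-2\epsilon.\tag{1}$$

**Theorem 5.** *Suppose one function class satisfies the hypotheses of Theorem 2 in each environment separately, with parameters $d$ and $\kappa$. With probability at least $1-\delta$, (1) can be achieved within $\widetilde O\big((H^2d\kappa\log|\Pi_1|+M)/\epsilon^2\big)$ episodes.*

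*Proof.* Add a second player who chooses $e\in[M]$ and has payoff $1-V^e(\mu)$. The first player uses the least-squares evaluator.

The second player returns $U=1$ if $n<M$. Otherwise it runs each environment $n_1=\lfloor n/M\rfloor$ times and returns its empirical payoff plus $\sqrt{\ln N/(2n_1)}$, truncated at $1$. Hoeffding's inequality gives (E1). The mean squared overestimate is at most $(1+\ln N)/n_1$, so (E2) holds with $v=2M(1+\ln N)$.

Theorem 1 now gives an $\epsilon$-approximate CCE $\bar\pi$ within the stated budget. Its marginals $\bar p,\bar q$ satisfy
$$\max_\mu\mathbb E_{e\sim\bar q}V^e(\mu)-\epsilon\le\mathbb E_{(\mu,e)\sim\bar\pi}V^e(\mu)\le\min_eV^e(\bar p)+\epsilon .$$
This implies (1). ∎

**Comparison with existing works.** Evaluating the policies in each environment separately multiplies the single-environment cost by $M$. Additive bounds are known for supervised multi-distribution learning (Haghtalab et al., 2022; Zhang et al., 2023), where one sample evaluates every hypothesis without bias. Theorem 5 gives an additive bound when the environments have different unknown dynamics.

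## 6 Proof of Theorem 1

Fix a player $i$ and drop its index. Set $x_t=y_t=0$ in rounds where it is not selected. Let $\mathbb E_t$ denote expectation given all rounds before $t$. For $\phi\in\Phi$, define
$$g_t(\phi)=\sum_\mu p^t(\mu)\big[V(\phi(\mu),p^t_{-i})-V(\mu,p^t_{-i})\big].$$
We must show that $\sum_tg_t(\phi)\le\epsilon T$. We bound the bias and second moment of the losses, then the regret, and finally the number of episodes.

### 6.1 Step 1: Bound the Bias and the Second Moment

**Lemma 1.** *For all $t$ and $\phi$,*
$$g_t(\phi)\le\mathbb E_t\big[\langle p^t,x_t\rangle-y_t(\phi)\big]+\frac\epsilon4,\qquad \mathbb E_t\langle p^t,x_t^2\rangle\le\frac{3\epsilon^2T}{64\iota}.$$

*Proof.* Consider a hypothetical round that draws $\nu\sim p_{-i}^t$ and runs all levels $0,\dots,J$, where $J=L-1$. An actual round at level $j$ has the law of a prefix of this run. Put $G=\mathbb E_t\bar U_J$. The factors $q_{i,j}$ cancel in expectation, so
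$$\mathbb E_tx_t=\sum_{j=0}^J\mathbb E_t[\bar U_{j-1}-\bar U_j]=1-G.$$
Consequently,
$$\mathbb E_t[\langle p^t,x_t\rangle-y_t(\phi)]=\sum_\mu p^t(\mu)\big[G(\phi(\mu))-G(\mu)\big].$$

By (E1) and a union bound over levels, $G(\mu)\ge V(\mu,p^t_{-i})-L/N$ for every $\mu$. By (E2) and Jensen's inequality, $\langle p^t,G\rangle\le V(p^t,p^t_{-i})+\sqrt{v/N}$. Since $N\ge64$, we have $L\le\sqrt N$. Both error terms are therefore at most $\epsilon/8$, which proves the first claim.

Next let $j\ge1$. Whenever $U_j(\mu)\ge V(\mu,\nu)$,
$$\bar U_{j-1}(\mu)-\bar U_j(\mu)=\big(\bar U_{j-1}(\mu)-U_j(\mu)\big)_+\le\big(U_{j-1}(\mu)-V(\mu,\nu)\big)_+.$$
Otherwise the difference is at most one. By (E1) and (E2),
$$\mathbb E_t\langle p^t,(\bar U_{j-1}-\bar U_j)^2\rangle\le\frac{2v}{2^j}+\frac1N\le\frac{3v}{2^j}.$$
The final bound also holds for $j=0$, because $v\ge1$. Dividing by $q_{i,j}$ and summing over $j$ gives $\mathbb E_t\langle p^t,x_t^2\rangle\le3vT/(\iota N)$. Now use $v/N\le\epsilon^2/64$. ∎

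### 6.2 Step 2: Bound the Regret

Let $Z_t=\sum_\phi w^t(\phi)/(1+\eta y_t(\phi))$. Unrolling the update and using $w^{T+1}(\phi)\le1$ gives
$$\sum_t\ln(1+\eta y_t(\phi))+\sum_t\ln Z_t\ge-\ln|\Phi|\ge-\iota.\tag{2}$$

Stationarity of $p^t$ gives $\langle w^t,y_t\rangle=\langle p^t,x_t\rangle$. Together with Jensen's inequality, it also gives $\langle w^t,y_t^2\rangle\le\langle p^t,x_t^2\rangle$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$,
$$Z_t\le1-\eta\langle p^t,x_t\rangle+\eta^2\langle p^t,x_t^2\rangle.\tag{3}$$

For any bounded positive adapted sequence $W_t$, the product $\prod_tW_t/\mathbb E_tW_t$ has mean one. By Markov's inequality and $\ln z\le z-1$, with probability at least $1-e^{-\iota}$,
$$\sum_t\ln W_t\le\sum_t(\mathbb E_tW_t-1)+\iota .$$
Apply this to $W_t=Z_t$, and to $W_t=1+\eta y_t(\phi)$ for each $\phi$. Outside an event of probability $(|\Phi|+1)e^{-\iota}$, inequalities (2), (3) and Lemma 1 yield
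$$\sum_t\mathbb E_t\big[\langle p^t,x_t\rangle-y_t(\phi)\big]\le\frac{3\iota}\eta+\eta T\cdot\frac{3\epsilon^2T}{64\iota}=\frac{3\epsilon T}4\qquad\text{for all }\phi.$$
The first claim of Lemma 1 then gives $\sum_tg_t(\phi)\le\epsilon T$.

### 6.3 Step 3: Count the Episodes

Let $c_t=2^j/N$ if $(i,j)$ is drawn in round $t$ for some $j$, and $c_t=0$ otherwise. Player $i$'s evaluations use at most $2N\sum_tc_t$ episodes. The $c_t$ are independent, lie in $[0,1]$, and have total mean $L^2\iota$. Hence $\mathbb Ee^{\sum_tc_t}\le e^{(e-1)L^2\iota}$. It follows that $\sum_tc_t\le3L^2\iota$ with probability at least $1-e^{-\iota}$.

The total failure probability over all players is at most $\sum_i(|\Phi_i|+2)e^{-\iota_i}\le\delta$. ∎

## 7 Conclusion

With general marginal critics, the cost of learning a policy-class equilibrium scales as $m/\epsilon^2$, up to logarithms and single-player complexity terms. The reduction to optimistic evaluation is tight in all of its parameters on the family of Theorem 4. We have not shown that the horizon factors or the product $d_i\kappa_i$ in Theorem 2 are necessary, nor the squared dimension in Theorem 3. Like DOPMD, our algorithm enumerates policies and is not computationally efficient in general.

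## Appendix A: Proof of Proposition 1

In Appendices A and B we fix $i$ and $\nu$ and drop them from the notation. We write $\mathbb E_\mu$ for expectation over an episode of $\mu$. Telescoping gives, for every $f$ and $\mu$,
$$f_1(s_1,\mu)-V(\mu)=\sum_{h=1}^H\mathbb E_\mu\big[(f_h-\mathcal T_h^\mu f_{h+1})(s_h,a_h)\big].\tag{4}$$

We need a squared form of the counting argument of Russo and Van Roy (2013) and Jin et al. (2021a).

**Lemma 2.** *Let $\xi_k\in\mathcal R$ with $|\xi_k|\le1$, and let $\rho_k\in\mathcal D$, for $k\le n\le N$. Suppose $\sum_{l<k}(\mathbb E_{\rho_l}\xi_k)^2\le\beta'$ for all $k$, and $\dim(\mathcal R,\mathcal D,N^{-1/2})\le d$. Then*
$$\sum_k(\mathbb E_{\rho_k}\xi_k)^2\le1+d(\beta'\ln N+1).$$

*Proof.* Fix $u\ge N^{-1/2}$ and process the indices with $|\mathbb E_{\rho_k}\xi_k|>u$ in order. Place $k$ in the first bucket whose current members $l$ satisfy $\sum_l(\mathbb E_{\rho_l}\xi_k)^2\le u^2$. Each bucket is $u$-independent, so it has at most $d$ members. Each index skips at most $\beta'/u^2$ buckets. Hence there are at most $d(\beta'/u^2+1)$ such indices, and the sum is at most
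$$\frac nN+\int_{N^{-1/2}}^12u\,d\Big(\frac{\beta'}{u^2}+1\Big)\,du\le1+d(\beta'\ln N+1).\qquad∎$$

**Step 1: Concentration for one policy.** Let $\mu^1,\dots,\mu^n$ be the policies played, and let $z_h^l$ be the state-action pair at step $h$ of episode $l$. Fix $\mu$, $h$, $g\in\mathcal F_h$ and $g'\in\mathcal F_{h+1}$. Put $\xi=g-\mathcal T_h^\mu g'$, which lies in $[-1,1]$ by completeness. In episode $l$, let
$$X_l=\mathrm{td}(g,g',\mu)^2-\mathrm{td}(\mathcal T_h^\mu g',g',\mu)^2=\xi(z_h^l)^2+2\xi(z_h^l)\zeta_l,$$
where $\zeta_l=\mathrm{td}(\mathcal T_h^\mu g',g',\mu)$.

Given the history up to $z_h^l$, the variable $\zeta_l$ has mean zero and lies in an interval of length two. By Hoeffding's lemma, the conditional mean of $e^{-X_l/4}$ is at most $e^{-\xi(z_h^l)^2/8}$. Moreover, $e^{-z/8}\le1-z/16$ on $[0,1]$. So given only the earlier episodes and $\mu^l$, that mean is at most $\exp(-\mathbb E_{\mu^l}\xi^2/16)$.

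Apply Ville's inequality to the two resulting supermartingales. Take a union bound over $h$ and over $1/N$-covers for $g$ and $g'$. Passing to the covers changes each sum below by $O(1)$. Thus, for each fixed $\mu$, with probability at least $1-N^{-2}$,
$$\max\Big\{\sum_{l\le k}\xi(z_h^l)^2,\ \sum_{l\le k}\mathbb E_{\mu^l}\xi^2\Big\}\le4\sum_{l\le k}X_l+\beta\qquad\text{for all }k,h,g,g'.\tag{5}$$

Taking $g'=Q^\mu_{h+1}$ gives $\sum_{l\le k}X_l\ge-\beta/4$ for every $g$. Hence $Q^\mu\in\mathcal B(\mu)$, which proves (E1).

Conversely, suppose $f$ passes the test on the first $k$ episodes. Since $\mathcal T_h^\mu f_{h+1}\in\mathcal F_h$, the pair $(f_h,f_{h+1})$ has $\sum_{l\le k}X_l\le\beta$. For this pair the left side of (5) is at most $5\beta$.

**Step 2: On-policy error.** Let $U^{(k)}$ be the output computed from the first $k-1$ episodes, and put $e_k=(U^{(k)}(\mu^k)-V(\mu^k))_+$. The confidence sets shrink, so $U\le U^{(k)}$. Since $\mu^k\sim p$ is independent of $U^{(k)}$,
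$$\mathbb E\langle p,(U-V)_+^2\rangle\le\frac1n\sum_{k=1}^n\mathbb Ee_k^2 .$$

Let $E_k$ be the event that (5) holds for $\mu=\mu^k$ on all prefixes of length less than $k$. The same independence gives $\Pr(E_k^c)\le N^{-2}$, with no union bound over policies.

On $E_k$, let $f$ attain $U^{(k)}(\mu^k)$ and put $\xi_{k,h}=f_h-\mathcal T_h^{\mu^k}f_{h+1}$. Off $E_k$, put $\xi_{k,h}=0$, which lies in $\mathcal R_h$ by realizability. By (4),
$$e_k^2\le\mathbf 1_{E_k^c}+H\sum_h(\mathbb E_{\mu^k}\xi_{k,h})^2 .$$

By Step 1, each sequence $(\xi_{k,h})_k$ satisfies the hypothesis of Lemma 2 with $\beta'=5\beta$. This holds both for the roll-in distributions of the $\mu^k$ and for the point masses at the $z_h^k$. In the second case, we also use $\mathbb E(\mathbb E_{\mu^k}\xi_{k,h})^2\le\mathbb E\,\xi_{k,h}(z_h^k)^2$. Choosing the family with the smaller dimension gives
$$\sum_k\mathbb Ee_k^2\le1+H^2\big(1+d_i(N^{-1/2})(5\beta\ln N+1)\big).$$
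This proves (E2). ∎

## Appendix B: Proof of Proposition 2

The case $n<L$ is immediate once $v\ge L$. Assume $n\ge L$ and write $d=\bar d_i(N^{-1/2})$.

**Step 1: Concentration for one policy.** In a batch played by $\mu'$, the variable $\mathrm{td}(f_h,f_{h+1},\mu)$ is bounded and has mean $\mathbb E_{\mu'}[f_h-\mathcal T_h^\mu f_{h+1}]$. Call a batch of scale $k$ *accurate for $\mu$* if its empirical mean is within $\tau_k$ of this value for all $h$ and $f$.

Fix $\mu$. Apply Hoeffding's inequality with a union bound over $h$, the at most $N$ batches, and $1/N$-covers. All batches are then accurate for $\mu$ with probability at least $1-N^{-2}$. In that case $Q^\mu\in\mathcal B(\mu)$, which proves (E1).

**Step 2: A tail bound from each scale.** Draw $\mu\sim p$ independently and let $Z=(U(\mu)-V(\mu))_+$. Put $u_k=2\tau_k\sqrt d$, which is at least $N^{-1/2}$. We claim that
$$\Pr(Z>Hu_k)\le 2Hd/k.\tag{6}$$

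Let $\mu^1,\dots,\mu^k$ be the policies of scale $k$. Let $U^{(l)}\ge U$ be the output computed from only the first $l-1$ batches of this scale. Call $l$ *bad* if those batches are accurate for $\mu^l$ and $U^{(l)}(\mu^l)-V(\mu^l)>Hu_k$.

For a bad $l$, identity (4) provides a step $h$ and a residual $\xi\in\mathcal R_h$ with
$$|\mathbb E_{\mu^l}\xi|>u_k,\qquad|\mathbb E_{\mu^{l'}}\xi|\le2\tau_k\quad\text{for all }l'<l.$$
Suppose $d+1$ bad indices shared the same $h$. Since $d(2\tau_k)^2=u_k^2$, their roll-in distributions would be $u_k$-independent, contradicting the definition of $d$. So at most $Hd$ indices are bad.

The pair $(U^{(l)},\mu^l)$ has the same law as $(U^{(l)},\mu)$. Also, $\mu^l$ is independent of the earlier batches, so they are accurate for it with probability at least $1-N^{-2}$. Hence $\Pr(Z>Hu_k)\le\Pr(l\text{ is bad})+N^{-2}$ for each $l$. Averaging over $l\in[k]$ proves (6).

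**Step 3: Sum over scales.** We have $u_k^2=ku_1^2$ and $Z\le1\le Hu_{n'}$. Therefore
$$\mathbb EZ^2\le H^2u_1^2+\sum_{k\in\{1,2,4,\dots\},\,k<n'}H^2u_{2k}^2\Pr(Z>Hu_k)\le H^2u_1^2(1+4HdL).$$
Since $u_1^2=4c^2d\Lambda/n'$ and $n'>n/(2L)$, this is $O(H^3d^2\Lambda L^2/n)$. ∎

## Appendix C: Proof of Theorem 4

### C.1 Proof of Part (a)

Take the class of functions $(b,x)\mapsto(1-\gamma\chi_{\theta_b}(x))/2$, indexed by $(\theta_1,\dots,\theta_B)\in X^B$. It contains the mean reward against every $\nu$, so it is complete.

All roll-in distributions are point masses, and residuals take values in $\{0,\pm\gamma\}$. In an independent sequence, the residual that witnesses a point must therefore vanish at all earlier points. Its zeros within a branch form a linear subspace. So each point lies outside the span of the earlier points of its branch, and the dimension is at most $BD$.

For the evaluator, let $n_1=\lfloor n/B\rfloor$. If $n_1<8(D+\ln N)/\gamma^2$, return the constant $(1+\gamma)/2$. It is optimistic, and its squared error is at most $\gamma^2\le9B(D+\ln N)/n$.

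Otherwise, sample $n_1$ uniform points $x$ in each branch. Choose the $\theta$ that maximizes the empirical mean of $Y\chi_\theta(x)$, and return the corresponding rewards. The expectation of $Y\chi_\theta(x)$ is $\gamma$ for the true parameter and $0$ for all others. By Hoeffding's inequality, each branch is recovered exactly except with probability $2^De^{-n_1\gamma^2/8}\le1/N$. Both (E1) and (E2) follow.

### C.2 Proof of Part (b)

We may assume that the algorithm plays exactly $K$ profiles $\pi^1,\dots,\pi^K$, with $1\le K\le mBD^2/\epsilon^2$. Then $\ln K\le2\lambda$. Draw one more profile $\pi^{K+1}$ from its output. We treat all of the algorithm's randomness, including this draw, as an independent seed that is part of the transcript.

Below, $o(1)$ denotes quantities that tend to zero as $C\to\infty$, uniformly in the other parameters. Set $k=\lfloor D/(16\lambda)\rfloor$. For large $C$,
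$$k\ge\frac D{32\lambda},\qquad 2^k\le2^{D/4},\qquad 2^k(K+1)^k\le e^{3\lambda k}\le2^{D/2}.\tag{7}$$

**The prior.** Give each player an independent *secret* $a_i^*=(b_i,s_i)$, uniform on $[B]\times(X\setminus\{0\})$. Given the secrets, draw the line parameters independently. On the lines $(i,\nu,b_i)$, the parameter is uniform subject to $\chi_\theta(s_i)=-1$. On all other lines it is uniform on $X$. Let $P$ be the joint law of the game and the transcript.

The secret always earns the largest possible mean reward, $(1+\gamma)/2$. Call a player *unhappy* at a profile if its mean reward there is $(1-\gamma)/2$.

**Step 1: The output must contain many secrets.** Under an $\epsilon$-approximate CCE, each player is unhappy with probability at most $\epsilon/\gamma=1/64$. By Markov's inequality, with probability at least $\frac12\cdot\frac34=\frac38$, at most $m/16$ players are unhappy at $\pi^{K+1}$.

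Call a profile *exceptional* if at least $m/2$ players do not play their secrets, and yet at most $m/16$ players are unhappy. We show that $\pi^{K+1}$ is exceptional with probability $o(1)$.

For $t\le K+1$, let $\mathcal C_t$ contain $\pi^t$ and all profiles obtained from it by replacing one coordinate with the same coordinate of an earlier profile. Then $|\mathcal C_t|\le mt$.

Condition on the secrets and on the transcript before episode $t$. These determine $\mathcal C_t$, and the parameters of unvisited lines still follow the prior. Take $\pi\in\mathcal C_t$ that lies on at most one visited line and in which at least $m/2$ players do not play their secrets. At least $m/4$ of these players are on unvisited lines. Each of them is unhappy independently with probability at least $1/2$. By Hoeffding's inequality, $\pi$ is exceptional with probability at most $e^{-m/32}$. The union bound over all such $t$ and $\pi$ is $m(K+1)^2e^{-m/32}=o(1)$.

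It remains to check that $\pi=\pi^{K+1}$ is covered by this union. Let $t\le K+1$ be the first time at which $\pi^1,\dots,\pi^t$ have visited at least two lines through $\pi$. Before $t$, at most one was visited. If $\pi^t=\pi$, then $\pi\in\mathcal C_t$. Otherwise $\pi^t$ differs from $\pi$ in exactly one coordinate $i$, and an earlier profile lies on another player's line through $\pi$. That profile has $i$th coordinate $\pi_i$, so again $\pi\in\mathcal C_t$.

We conclude that
$$P\big(\pi_i^{K+1}=a_i^*\text{ for more than }m/2\text{ players}\big)\ge3/8-o(1).\tag{8}$$

**Step 2: Finding a secret requires many informative lines.** For a line $\ell$ of player $i$, define the posterior under a *uniform* prior:
$$\rho_{\ell,t}(\theta)\propto\prod_{u\le t:\ \pi^u\in\ell}\big(1+\gamma Y_i^u\chi_\theta(x_i^u)\big),\qquad\hat\rho_{\ell,t}(s)=\sum_\theta\rho_{\ell,t}(\theta)\chi_\theta(s).$$
Here $x_i^u$ is the $X$-component of $\pi_i^u$. Call the line *flat* at time $t$ if $\max_\theta\rho_{\ell,t}(\theta)\le2^{-3D/4}$. For a flat line, Parseval's identity gives
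$$\sum_s\hat\rho_{\ell,t}(s)^2=2^D\sum_\theta\rho_{\ell,t}(\theta)^2\le2^{D/4}.\tag{9}$$

Fix a player $i$. Its branch $b$ *saturates* at the first time $\sigma_b\le K$ at which $k$ lines of that branch are not flat. Put $\sigma_b=\infty$ if this never happens. An episode changes only one line of player $i$. So exactly $k$ lines of the branch are non-flat at time $\sigma_b$, and distinct branches saturate at distinct times.

Call a branch *early* if it is among the first $\lfloor B/100\rfloor$ to saturate. Call the player *lucky* if $\pi_i^{K+1}=a_i^*$ although at most $B/100$ of its branches saturate.

**Lemma 3.** *Each player is lucky with probability at most $e/100+o(1)$.*

*Proof.* Let $Q$ be the law obtained from $P$ by making all line parameters of player $i$ uniform. Under $Q$, the transcript is independent of $a_i^*$.

The planted prior has density $1-\chi_\theta(s)$ with respect to the uniform one. The other players' rewards and the algorithm contribute the same factors to both likelihoods. So, given $a_i^*=(b,s)$, the likelihood ratio of the first $t$ episodes is
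$$R_t(b,s)=\prod_{\ell\text{ in branch }b\text{ of player }i}\big(1-\hat\rho_{\ell,t}(s)\big).$$
Every factor lies in $[0,2]$, and unvisited lines contribute $1$. Put $R_{K+1}=R_K$.

We now *flag* actions using only the transcript. Suppose that player $i$'s line $\ell$ in episode $t\le K$ is in branch $b$ and is flat after that episode. Then flag every $(b,s)$ with $|\hat\rho_{\ell,t}(s)|>1/K$. At time $K+1$, flag $\pi_i^{K+1}$. By (9), at most $K^32^{D/4}+1$ actions are ever flagged. As long as $(b,s)$ is unflagged, the flat lines contribute at most $(1+1/K)^K\le e$ to $R_t(b,s)$.

Let $\tau$ be the first time the secret is flagged. A lucky player has $\tau\le K+1$. Nothing is flagged at a saturation time, so one of the following two cases occurs.

*Case 1: $\tau<\sigma_{b_i}$.* At time $\tau$, fewer than $k$ lines of branch $b_i$ are non-flat. The line just updated contributes at most $2$, and the other flat lines together contribute at most $e$. Thus $R_\tau\le e2^k$. By a change of measure at the stopping time $\tau$, this case has $P$-probability at most
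$$e2^k\,Q(\tau\le K+1)\le e2^k\,\frac{K^32^{D/4}+1}{2^D-1}=o(1).$$

*Case 2: $\sigma_{b_i}<\tau$ and $b_i$ is early.* Let $\mathcal L_b$ be the set of $k$ non-flat lines of branch $b$ at time $\sigma_b$. By a change of measure at $\sigma_b$, this case has $P$-probability at most
$$\frac e{B(2^D-1)}\sum_b\mathbb E_Q\Big[\mathbf 1\{b\text{ is early}\}\sum_{s\in X}\prod_{\ell\in\mathcal L_b}\big(1-\hat\rho_{\ell,\sigma_b}(s)\big)\Big].\tag{10}$$

The indicator and $\mathcal L_b$ are determined by the transcript up to $\sigma_b$. Given that transcript, the line parameters of player $i$ are independent under $Q$, with laws $\rho_{\ell,\sigma_b}$. We may therefore replace $\hat\rho_{\ell,\sigma_b}(s)$ by $\chi_{\theta_\ell}(s)$ in (10). The sum over $s$ then equals $2^D$ if the vectors $(\theta_\ell)_{\ell\in\mathcal L_b}$ are linearly independent. It is always at most $2^{D+k}$.

Under $Q$, the parameters of player $i$'s visited lines, in order of first visit, are an initial segment of $K$ independent uniform vectors. The probability that some nonempty set of at most $k$ of them sums to zero is at most $(K+1)^k2^{-D}$. At most $B/100$ branches are early. By (7), expression (10) is therefore at most
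$$\frac{e\,2^D}{2^D-1}\Big(\frac1{100}+2^k(K+1)^k2^{-D}\Big)=\frac e{100}+o(1).\qquad∎$$

By Markov's inequality, for large $C$ the probability that at least $m/4$ players are lucky is at most $1/8$. Together with (8), this shows that with probability at least $1/4-o(1)$, more than $m/4$ players each saturate more than $B/100$ branches. Hence
$$P\big(\text{at least }mBk/400\text{ lines are non-flat at some time}\big)\ge1/4-o(1).\tag{11}$$

**Step 3: Informative lines are expensive.** Define the *excess* $\mathrm{ex}(\ell)$ as the number of episodes played on $\ell$, minus the number played at its most frequent profile. Let $n_0=D/(4096\gamma^2)$.

**Lemma 4.** *With probability $1-o(1)$, every line with $\mathrm{ex}(\ell)\le n_0$ is flat at all times.*

*Proof.* Condition on the game. Index the visited lines by player and time of first visit, which gives at most $mK$ indices. Fix an index and two vectors $a,\theta\in X$.

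Consider the successive episodes on this line with $x_i\ne a$, and let $W_1,W_2,\dots$ be their values of $Y_i\chi_\theta(x_i)$. These are signs whose conditional means have absolute value $\gamma$. By the maximal Azuma–Hoeffding inequality, the centered partial sums of the first $\lfloor n_0\rfloor$ terms stay within $D/(32\gamma)$, except with probability $2e^{-2D}$. Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, we then have
$$\Big|\sum_{u\le n}\ln(1+\gamma W_u)\Big|\le\frac D{32}+2n_0\gamma^2\le\frac D{16}\qquad\text{for all }n\le n_0.\tag{12}$$
A union bound over all choices costs $2mK4^De^{-2D}=o(1)$.

Now suppose $\mathrm{ex}(\ell)\le n_0$, and let $a$ be the most frequent point of $\ell$. Fix $\theta$. At least $2^{D-1}$ vectors $\theta'$ satisfy $\chi_{\theta'}(a)=\chi_\theta(a)$. Episodes at $a$ give all of them the same likelihood as $\theta$. So by (12), each has $\rho_{\ell,t}(\theta')\ge e^{-D/8}\rho_{\ell,t}(\theta)$ at all times. Thus $\rho_{\ell,t}(\theta)\le2e^{D/8}2^{-D}\le2^{-3D/4}$ for $D\ge15$. ∎

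**Step 4: Episodes cannot be shared among many players.** The last lemma is a weighted form of the entropy proof of the edge-isoperimetric inequality (see Boucheron et al., 2013, Chapter 4).

**Lemma 5.** *Every sequence of $K$ profiles satisfies $\sum_\ell\mathrm{ex}(\ell)\le K\ln K$.*

*Proof.* Let $Z=(Z_1,\dots,Z_m)$ be the profile of a uniformly random episode, and let $\ell_i(Z)$ be its line for player $i$. Write $\mathrm{Ent}$ for Shannon entropy in nats. A distribution whose largest atom is $\alpha$ has entropy at least $-\ln\alpha\ge1-\alpha$. Hence
$$\sum_{\ell\text{ of player }i}\mathrm{ex}(\ell)\le K\,\mathrm{Ent}(Z_i\mid\ell_i(Z))\le K\,\mathrm{Ent}(Z_i\mid Z_1,\dots,Z_{i-1}).$$
The second inequality holds because $\ell_i(Z)$ determines $Z_1,\dots,Z_{i-1}$. Summing over $i$ gives $K\,\mathrm{Ent}(Z)\le K\ln K$. ∎

For large $C$, the event in (11) and the event of Lemma 4 occur together with positive probability. On their intersection, Lemma 5 and (7) give
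$$2\lambda K\ge K\ln K\ge\frac{mBk}{400}\,n_0\ge\frac{mB}{400}\cdot\frac D{32\lambda}\cdot\frac D{4096\gamma^2}.$$
Substituting $\gamma=64\epsilon$ proves part (b). ∎
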